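# Peak Cost of Fractional Temporally Repeated Flows: EXPTIME-Completeness and a Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum-Peak-Cost Temporally Repeated Flow problem (MPC-TRF) asks for fractional flow rates on simple paths that deliver a given demand within a time horizon $T$ and minimise the largest cost incurred at any moment. Anapolska, Büsing and Schieren state that it is strongly $\mathcal{NP}$-hard and leave its membership in $\mathcal{NP}$ open. We prove that, with numbers encoded in binary, its decision version is EXPTIME-complete, even on series-parallel networks with unit capacities, unit demand and costs in $\{0,1\}$.

We also determine the approximability of the problem on general digraphs. Let $\rho(T)=H_{\lfloor T/2\rfloor}+H_{\lceil T/2\rceil}-1=2\ln T+O(1)$, where $H_k$ is the $k$-th harmonic number. For every fixed $T\ge3$, achieving any factor below $\rho(T)$ is $\mathcal{NP}$-hard. We achieve the factor $\rho(T)$ in pseudo-polynomial time, and $(1+\varepsilon)\rho(T)$ in time polynomial in the input size and $1/\varepsilon$. Both algorithms respect the demand, the capacities and the horizon exactly.

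**Keywords:** Flows over time, Temporally repeated flows, Peak cost, EXPTIME-completeness, Approximation algorithms

## 1 Introduction

In a flow over time, every arc takes a prescribed time to traverse, so that part of the flow is under way at each moment. If this flow ties up reusable resources such as vehicles or staff, a planner has to provide for the busiest moment. Anapolska et al. [1] model this requirement by the *peak cost* of a flow.

They minimise it over *temporally repeated flows*, which feed each of a set of paths at a constant rate. With fractional rates, this problem is a linear programme (LP) with a variable for every path and a constraint for every time step. Both can be exponentially many. We show that this LP is expressive enough to simulate any exponential-time computation, and we determine how well it can be approximated.

*Related work.* Ford and Fulkerson [7] prove that a maximum flow over time can be chosen temporally repeated and computed in polynomial time. Minimising total cost is $\mathcal{NP}$-hard [14], and Kamiyama [12] shows that it is PP-hard even on a fixed graph. For networks with gains, Chen et al. [5] use the hardness of finding long simple paths to show that maximising a temporally repeated flow is APX-hard. A logarithmic dependence on $T$ appears in the comparison of temporally repeated and general robust flows by Gottschalk et al. [9].

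For the peak cost objective, the integral problem is strongly $\mathcal{NP}$-hard [1]. The closest work to ours is by Anapolska, Büsing and Schieren [2], whose main theorem asserts strong $\mathcal{NP}$-hardness for fractional rates. Both papers give polynomial algorithms for long horizons and for series-parallel networks with uniform costs. We know of no earlier approximation guarantee for the general problem, nor of any inapproximability result.

*Our contribution.* We strengthen the main theorem of [2] in two directions and give matching upper bounds.

- The decision version is EXPTIME-complete, even on series-parallel networks (Theorem 3.1). It therefore has no polynomial algorithm, unconditionally, and it lies in $\mathcal{NP}$ only if $\mathcal{NP}=\mathrm{EXPTIME}$.
- On general digraphs and for every fixed $T\ge3$, approximation within a factor below $\rho(T)$ is $\mathcal{NP}$-hard (Theorem 3.2).
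- The factor $\rho(T)$ is attained in pseudo-polynomial time (Theorem 4.1), and $(1+\varepsilon)\rho(T)$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 5.1).

Our pseudo-polynomial algorithm is exact on acyclic networks. This reveals a gap in the hardness proof of [2], which we explain in Remark 4.2. The statement made there is nevertheless true, as it follows from Theorem 3.2.

## 2 Notation and definitions

An *interval* is a set of integers $[i..j]=\{i,\dots,j\}$, and $[j]=[1..j]$. We write $\mathbf 1[\cdot]$ for the indicator of a condition. All numbers are encoded in binary.

We use the model of [2]. A network is a digraph $G=(V,A)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Each arc $a$ has a capacity $u_a\in\mathbb N$, a transit time $\tau_a\in\mathbb N_0$ and a cost $c_a\in\mathbb N_0$. We are also given an integer horizon $T\ge2$ and a demand $D\in\mathbb N$. Let $\mathcal P$ be the set of simple $s$-$t$ paths $p$ whose transit time $\tau(p)=\sum_{a\in p}\tau_a$ is less than $T$. The *slack* of $p$ is $\sigma_p=T-\tau(p)$, and $p|_{v,v'}$ is its subpath from $v$ to $v'$.

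**Definition 2.1 (Temporally repeated flow).** A temporally repeated flow, or *flow* for short, is given by rates $y\colon\mathcal P\to\mathbb Q_{\ge0}$. It feeds path $p$ at rate $y_p$ during the period $[0,\sigma_p)$ and has value $|y|=\sum_p\sigma_py_p$. It is *feasible* if $|y|\ge D$ and $\sum_{p\ni a}y_p\le u_a$ for all $a\in A$.

**Definition 2.2 (MPC-TRF).** Let $f_a(\xi)$ be the rate at which a flow $y$ enters arc $a$ at time $\xi$. Its cost at time $\theta$ and its peak cost are
$$c(y,\theta)=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi,\qquad c^{\max}(y)=\max_{\theta\in[0,T)}c(y,\theta).$$
MPC-TRF asks for a feasible flow of minimum peak cost, which we denote by $\mathrm{OPT}$. The decision version asks whether $\mathrm{OPT}\le z$ for a given rational $z$.

Feasibility can be tested in polynomial time [7], so we assume that a feasible flow exists. Algorithms output the paths with positive rate, together with their rates.

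The *window* of an arc $a=(v,v')$ on a path $p$ is the interval
$$I(p,a)=[\tau(p|_{s,v})\,..\,T-1-\tau(p|_{v,t})].$$
It has $\sigma_p$ elements, and the flow on $p$ enters $a$ during $[\alpha,\alpha+1)$ exactly for $\alpha\in I(p,a)$. For integer $\theta$ we thus have $c(y,\theta)=\sum_py_p\,c(p,\theta)$, where
$$c(p,\theta)=\sum_{a\in p}c_a\sum_{i=1}^{\tau_a}\mathbf 1[\theta-i\in I(p,a)].\tag{1}$$
The function $c(y,\cdot)$ is linear between consecutive integers and vanishes at $0$ and $T$. We therefore consider only times $\theta\in[T-1]$.

Slack, windows and (1) extend to $s$-$t$ walks of transit time less than $T$, with each occurrence of an arc treated separately. To *shorten* a walk means to delete closed subwalks until it is simple. This increases neither the transit time before a remaining arc nor the transit time after it, which gives the following.

**Observation 2.3.** *If $q$ is obtained by shortening a walk $W$, then $\sigma_q\ge\sigma_W$, and the window of every arc of $q$ contains the window of the corresponding occurrence in $W$.*

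Finally, let $K(d)=1/(|d|+1)$. Since the harmonic numbers form a concave sequence, every $\theta\in[T-1]$ satisfies
$$\sum_{\theta'\in[T-1]}K(\theta-\theta')=H_\theta+H_{T-\theta}-1\le\rho(T),\tag{2}$$
with equality for $\theta=\lfloor T/2\rfloor$.

## 3 Complexity of MPC-TRF

Both reductions in this section use networks made of *lanes*, that is, subnetworks from $s$ to $t$ that share no other nodes.

### 3.1 Exact solution

We encode a computation by constraints that are invariant under translation in time. This idea is known from periodically specified problems [15, 16]. Chains of parallel alternatives with different transit times are used in [14], and time steps serve as constraints in the reduction of [1].

**Theorem 3.1.** *The decision version of MPC-TRF is EXPTIME-complete under polynomial-time many-one reductions. This holds even for two-terminal series-parallel networks with unit capacities, costs in $\{0,1\}$ and $D=1$.*

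*Proof.* By (1), the problem is an LP of exponential size, so it belongs to EXPTIME.

For hardness, fix a language in EXPTIME and a deterministic Turing machine with a single one-way infinite tape that decides it. Given an input of length $k\ge1$, choose a power of two $N=2^{\mathrm{poly}(k)}\ge k+3$ such that the machine halts within $N-4$ steps. We let halting configurations repeat.

Write each configuration as a separator followed by $N-1$ tape cells, with the state attached to the scanned cell. The first $N$ configurations form a word $g_1\dots g_M$ of length $M=N^2$ over a fixed alphabet $\Sigma$. The machine determines a function $F\colon\Sigma^3\to\Sigma$ with
$$g_i=F(g_{i-N-1},\,g_{i-N},\,g_{i-N+1})\qquad\text{for }i\in[N+2..M].$$
The positions $[N+1]$ split into $k+3$ known intervals on each of which $g_i$ is a known constant. The input is accepted if and only if no $g_i$ carries the rejecting state. We may assume that $g_1,\dots,g_{N+1}$ do not.

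*Construction.* Each lane $\lambda$ has a *range*, which is an interval in $[M]$, and an *output* in $\Sigma$.

- For each of the $k+3$ intervals, there is an *initial lane* with that range. Its output is the symbol on the interval.
- For each $r=(r_{-1},r_0,r_1)\in\Sigma^3$ such that $F(r)$ does not carry the rejecting state, there is a *rule lane* $r$ with range $[N+2..M]$ and output $F(r)$.

Number the pairs $(e,g)\in\{-1,0,1\}\times\Sigma$ by $b(e,g)\in[3|\Sigma|]$. The set $O_\lambda$ of *offsets* of lane $\lambda$ consists of

- the number $0$;
- the numbers $2Mb(e,g)+N-e$ for $e\in\{-1,0,1\}$, where $g$ is the output of $\lambda$;
- if $\lambda$ is a rule lane $r$, the numbers $2Mb(e,g)$ for all pairs with $g\ne r_e$.

These numbers are distinct and smaller than $L=2M(3|\Sigma|+1)$. The *core* of $\lambda$ is a path of transit time $L$ with $O(|O_\lambda|)$ arcs. For each $o\in O_\lambda$, it has an arc of transit time $1$ and cost $1$ that begins at distance $o$ from its start. All other arcs of the network have cost $0$.

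A *delay gadget* is a series of $\log_2M$ stages. Stage $j$ consists of two parallel two-arc paths with transit times $0$ and $2^{j-1}$. The gadget thus offers exactly the transit times in $[0..M-1]$.

A lane with range $[l..h]$ is the series composition of an arc of transit time $l-1$, a delay gadget, the core, another delay gadget, and an arc of transit time $M-h$. All capacities are $1$, and we set
$$T=M+L,\qquad D=1,\qquad z=1/M.$$
The network is series-parallel and can be built in polynomial time.

*The cost of a flow.* Let $p\in\mathcal P$ run through a lane $\lambda$ with range $[l..h]$, using delays $d$ and $d'$. Put $R_p=[l+d\,..\,h-d']$. Then $\sigma_p=|R_p|$, and (1) gives $c(p,\theta)=\sum_{o\in O_\lambda}\mathbf 1[\theta-o\in R_p]$.

For a flow $y$ and an integer $i$, let $x_\lambda(i)$ be the total rate of the paths $p$ in lane $\lambda$ with $i\in R_p$. Then $x_\lambda$ vanishes outside the range of $\lambda$, and
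$$|y|=\sum_{\lambda,i}x_\lambda(i),\qquad c(y,\theta)=\sum_\lambda\sum_{o\in O_\lambda}x_\lambda(\theta-o).$$
Conversely, every nonnegative rational $x$ that is supported on the ranges and sums to $1$ arises from a feasible flow. Indeed, we can use paths with $|R_p|=1$, and their total rate $1$ respects all capacities.

Since $M+N+1\le2M$, an offset $2Mb$ or $2Mb+N-e$ contributes only at times in $[2Mb+1\,..\,2M(b+1)]$. Hence the cost vanishes at integer times after $L$, and for $i\in[2M]$ we have
$$c(y,i)=\sum_\lambda x_\lambda(i),\tag{3}$$
$$c\big(y,\,2Mb(e,g)+i\big)=\sum_{\lambda\text{ with output }g}x_\lambda(i-N+e)+\sum_{\text{rule lanes }r,\ r_e\ne g}x_r(i).\tag{4}$$

*Correctness.* Suppose that the input is accepted. For every $i\in[M]$, set $x_\lambda(i)=1/M$ on exactly one lane. For $i\le N+1$, this is the initial lane whose range contains $i$. Otherwise it is the rule lane $(g_{i-N-1},g_{i-N},g_{i-N+1})$. In both cases the lane has output $g_i$.

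The sum in (3) and each sum in (4) is then at most $1/M$. The first sum in (4) is positive only if $g_{i-N+e}=g$, and the second only if $g_{i-N+e}\ne g$. The peak cost is therefore at most $z$.

Conversely, let $y$ be feasible with peak cost at most $z$. From $|y|\ge1$ and (3), we obtain $\sum_\lambda x_\lambda(i)=1/M$ for every $i\in[M]$. We show by induction on $i$ that every lane with $x_\lambda(i)>0$ has output $g_i$.

This holds by construction for $i\le N+1$. For $i\ge N+2$ and $e\in\{-1,0,1\}$, apply (4) with $g=g_{i-N+e}$. By induction the first sum equals $1/M$, so the second vanishes. Thus $x_r(i)>0$ implies $r_e=g_{i-N+e}$ for all three $e$, and hence $F(r)=g_i$.

Every $g_i$ is consequently the output of some lane. No output carries the rejecting state, so the input is accepted. □

By the time hierarchy theorem, the decision version is not in $\mathcal P$olynomial time. It is in $\mathcal{NP}$ if and only if $\mathcal{NP}=\mathrm{EXPTIME}$.

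### 3.2 Approximate solution

Theorem 3.1 needs an exponential horizon. In networks with cycles, a constant horizon already makes approximation hard, because paths must be simple.

**Theorem 3.2.** *Consider MPC-TRF on general digraphs with unit capacities and $D=1$.*

1. *For every fixed $T\ge3$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le1/\rho(T)$ from $\mathrm{OPT}\ge1$, even if all transit times and costs are at most $T$.*
2. *If $T$ is part of the input, then approximation within $n^{1-\varepsilon}$ is $\mathcal{NP}$-hard for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Given a digraph $G_0$ with distinct nodes $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether there are node-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths [8]. We reduce from this problem.

A *switch of length $d$* is a copy of $G_0$ with zero transit times, extended by two new two-arc paths. One leads from $s_1$ to $t_2$ and has transit time $0$. The other, the *detour*, leads from $t_1$ to $s_2$ and has transit time $d$. The switch is entered at $s_1$ and left at $t_2$. A simple $s_1$-$t_2$ path through the detour exists exactly if $G_0$ is a yes-instance. All other simple $s_1$-$t_2$ paths have transit time $0$.

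Let $B_1,\dots,B_k$ be a partition of $[T-1]$ into intervals, and let $\theta^*\in[T-1]$. Let $J_j$ be the smallest interval containing $B_j$ and $\theta^*$. For $j\in[k]$, lane $j$ is the series composition of

- an arc of transit time $\min J_j-1$;
- a switch of length $\min B_j-\min J_j$;
- an arc of transit time $1$ and cost $|J_j|$;
- a switch of length $\max J_j-\max B_j$;
- an arc of transit time $T-1-\max J_j$.

All other costs are $0$. A path in lane $j$ that uses no detour has slack $|J_j|$ and cost $c(p,\theta)=|J_j|\cdot\mathbf 1[\theta\in J_j]$. A path that uses both detours has slack $|B_j|$ and cost $c(p,\theta)=|J_j|\cdot\mathbf 1[\theta\in B_j]$.

In a no-instance, no path uses a detour. As $\theta^*$ lies in every $J_j$, every feasible flow satisfies $c(y,\theta^*)=|y|\ge1$.

In a yes-instance, put $\gamma=\sum_j|B_j|/|J_j|$. The interval containing $\theta^*$ shows that $\gamma\ge1$. In each lane $j$, send flow at rate $1/(\gamma|J_j|)$ along a path with both detours. This flow has value $1$ and respects the capacities. Its peak cost is $1/\gamma$, since the $B_j$ are disjoint.

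For part 1, take $B_j=\{j\}$ and $\theta^*=\lfloor T/2\rfloor$. Then $\gamma=\rho(T)$ by (2).

For part 2, take $T=2^k$, $B_j=[2^{j-1}..2^j-1]$ and $\theta^*=1$, so that $\gamma\ge k/2$. If $G_0$ has $n_0$ nodes, then $n\le4kn_0$. The choice $k=(9n_0)^{\lceil1/\varepsilon\rceil}$ gives a polynomial reduction with $\gamma>n^{1-\varepsilon}$. □

In particular, MPC-TRF is strongly $\mathcal{NP}$-hard already for $T=3$, where $\rho(3)=3/2$.

## 4 Short time horizons and acyclic networks

The gap in Theorem 3.2 comes from delays that are available to walks but not to simple paths. We now show that giving up such delays never costs more than the factor $\rho(T)$. We spread the flow of a walk evenly over a longer period, in the spirit of the averaging arguments of Fleischer and Skutella [6].

**Theorem 4.1.** *A feasible flow of peak cost at most $\rho(T)\cdot\mathrm{OPT}$ can be computed in time polynomial in the input size and $T$. If the network is acyclic, the computed flow is optimal.*

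*Proof.* Relax the problem by admitting all $s$-$t$ walks with at most $n$ arcs and transit time less than $T$. In the capacity constraints, arcs count with their multiplicity.

To solve the relaxation, build for each $\sigma\in[T]$ an acyclic digraph on $V\times[0..T-\sigma]\times[0..n]$. Each arc $a=(v,v')$ has a copy from $(v,\alpha,j)$ to $(v',\alpha+\tau_a,j+1)$ whenever both nodes exist. The admitted walks of slack $\sigma$ correspond to the paths from $(s,0,0)$ to the nodes $(t,T-\sigma,j)$.

The above copy of $a$ has window $[\alpha..\alpha+\sigma-1]$ on every such walk. Hence the value, the capacity usage and the costs (1) are linear functions of static arc flows in these digraphs. We obtain an LP of size polynomial in the input size and $T$. Flow decomposition turns its optimum into rates $y_W$ on walks, with $c^{\max}(y)\le\mathrm{OPT}$. In an acyclic network all walks are simple, and we are done.

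Otherwise, shorten each walk $W$ to a path $q$ and send flow along $q$ at rate $y_W\sigma_W/\sigma_q\le y_W$. The resulting flow $y'$ has the same value as $y$ and respects the capacities.

Consider an arc $a$ of $q$ and $i\in[\tau_a]$. If $\theta-i\in I(q,a)$ and $\theta'-i\in I(W,a)$, then Observation 2.3 yields $|\theta-\theta'|+1\le\sigma_q$. There are $\sigma_W$ such $\theta'$, so
$$\frac{\sigma_W}{\sigma_q}\,\mathbf 1[\theta-i\in I(q,a)]\le\sum_{\theta'\in[T-1]}K(\theta-\theta')\,\mathbf 1[\theta'-i\in I(W,a)].$$
Multiply by $c_ay_W$ and sum over $i$, $a$ and $W$. By (2),
$$c(y',\theta)\le\sum_{\theta'\in[T-1]}K(\theta-\theta')\,c(y,\theta')\le\rho(T)\cdot\mathrm{OPT}.\qquad\square$$

Thus, unless $\mathrm P=\mathcal{NP}$, the best factor achievable in polynomial time is exactly $\rho(T)$ for every fixed $T\ge3$.

**Remark 4.2.** The proof of [2, Theorem 3.1] maps Numerical 3-Dimensional Matching with polynomially bounded numbers to acyclic networks with polynomially bounded horizon. Theorem 4.1 solves these instances in polynomial time, so that reduction cannot be correct unless $\mathrm P=\mathcal{NP}$. The proof infers from the absence of $k$ disjoint paths of a prescribed length that at most $k-1$ units can be sent along such paths. This step requires integral rates. Theorem 3.2 establishes the claimed hardness by a different route.

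## 5 Approximation for arbitrary time horizons

We now remove the pseudo-polynomial dependence on $T$.

**Theorem 5.1.** *For every rational $\varepsilon>0$, a feasible flow of peak cost at most $(1+\varepsilon)\rho(T)\cdot\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

We treat the exponentially many time points by multiplicative weights [3, 17], and the capacities and the demand by the ellipsoid method with approximate separation [4, 13]. Multiplicative weights converge quickly if the intermediate flows have peak cost within a polynomial factor of $\mathrm{OPT}$. Lemma 5.2 is the main step in showing that this can be enforced.

Assume that $1/\varepsilon\ge10$ is an integer. We prove the factor $(1+\varepsilon)^{17}\rho(T)$, which suffices after rescaling $\varepsilon$. We repeatedly use $1/(1-\varepsilon)\le(1+\varepsilon)^2$.

### 5.1 Weighted costs

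Let $\omega$ be a rational probability distribution on $[T-1]$, given as a list of intervals on which it is constant. In Lemmas 5.3 and 5.4, "polynomial" refers to $1/\varepsilon$ and the encoding length of all given data, including this list.

For a path $p$, put $S(p)=\sum_{a\in p}c_a\min\{\tau_a,\sigma_p\}$. By (1), we have $c(p,\theta)\le S(p)$ for all $\theta$. The *weighted cost* of $p$ is
$$\kappa(p)=\sum_\theta\omega(\theta)\,c(p,\theta)+\delta S(p),$$
where
$$\delta=\frac{\varepsilon^3}{20nC},\qquad C=m\,(1+\lfloor\log_2T\rfloor)(1+1/\varepsilon).$$

Let $\tilde K(d)$ be $K(d)$ rounded up to an integer power of $1+\varepsilon$. For $|d|<T$, this function has $O(\varepsilon^{-1}\log T)$ steps. The number $\tilde\rho=\sum_{\theta\in[T-1]}\tilde K(\theta-\lfloor T/2\rfloor)$ is computable in polynomial time and satisfies $1\le\rho(T)\le\tilde\rho\le(1+\varepsilon)\rho(T)$.

For $\theta'\in[T-1]$, $\alpha\in[0..T-1-\tau_a]$ and $p\in\mathcal P$, define
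$$\psi(\theta')=\sum_\theta\omega(\theta)\tilde K(\theta-\theta'),\qquad\Omega_a(\alpha)=c_a\sum_{i=1}^{\tau_a}\psi(\alpha+i),\qquad\Psi(p)=\sum_{a\in p}\ \min_{\alpha\in I(p,a)}\Omega_a(\alpha).$$
The terms of $\Psi$ cannot increase when windows grow. We need three further properties.

**(a)** *Every flow $y$ satisfies $\sum_py_p\sigma_p\Psi(p)\le(1+\varepsilon)\tilde\rho\,c^{\max}(y)$.*

Bounding each minimum by the average over the window gives $\sigma_p\Psi(p)\le\sum_{\theta'}\psi(\theta')c(p,\theta')$. Moreover, $\sum_{\theta'}\psi(\theta')\le(1+\varepsilon)\tilde\rho$ by (2).

**(b)** *If $\alpha$ is in the domain of $\Omega_a$ and has distance at most $\Delta$ from $I(q,a)$, then arc $a$ contributes at most $(\sigma_q+\Delta)\,\Omega_a(\alpha)$ to $\sum_\theta\omega(\theta)c(q,\theta)$.*

Indeed, $\theta-i\in I(q,a)$ implies $\tilde K(\theta-\alpha-i)\ge1/(\sigma_q+\Delta)$.

**(c)** *Given rationals $\beta$ and $b$, the smallest $\alpha\ge\beta$ with $\Omega_a(\alpha)\le b$ can be found in polynomial time, if it exists.*

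As a convolution of two step functions, $\psi$ is piecewise linear with polynomially many computable pieces. Hence $\Omega_a$ is piecewise quadratic with polynomially many pieces, and binary search applies to their monotone parts.

### 5.2 Finding a good path

Given arc prices $\pi\in\mathbb Q^A_{\ge0}$, the *profit* of a path is $w_p=\sigma_p-\pi(p)$, where $\pi(p)=\sum_{a\in p}\pi_a$.

The idea of the next lemma is as follows. If paths with large $S(p)$ add up to a flow with small peak cost, they must use some arc at widely different times. Joining an early prefix to a late suffix then produces a path with much larger slack.

**Lemma 5.2.** *Let $z,\Phi>0$, and let $y$ be a flow with $c^{\max}(y)\le z$ and $\sum_py_pw_p\ge\Phi$. Then some $p\in\mathcal P$ satisfies $w_p>0$ and*
$$\sigma_p\Psi(p)+\delta S(p)\le(1+\varepsilon)^6\,\frac{\tilde\rho z}{\Phi}\,w_p.$$

*Proof.* Put $\lambda=(1+\varepsilon)^2\tilde\rho z/\Phi$ and $\Lambda=10Cz/(\varepsilon^2\Phi)$. Since $2n\Lambda\delta=\varepsilon z/\Phi$, it suffices to find a path with
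$$w_p>0,\qquad\sigma_p\Psi(p)\le(1+\varepsilon)^3\lambda w_p,\qquad S(p)\le2n\Lambda w_p.\tag{5}$$

Call $p$ *cheap* if $y_p>0$, $w_p>0$ and $\sigma_p\Psi(p)\le\lambda w_p$. As $w_p\le\sigma_p$, cheap paths have $\Psi(p)\le\lambda$. By (a), the other paths contribute at most $\Phi/(1+\varepsilon)$ to $\sum_py_pw_p$. The cheap paths thus contribute at least $\varepsilon\Phi/2$.

Call an arc $a$ of a cheap path $p$ *heavy on $p$* if $c_a\min\{\tau_a,\sigma_p\}>\Lambda w_p$. A cheap path without heavy arcs satisfies (5). Assume therefore that every cheap path $p$ has a heavy arc, and let $a(p)$ be one that maximises $c_a\tau_a$. Let $\Psi^-(p)$ be the part of $\Psi(p)$ due to the arcs before $a(p)$.

Group the cheap paths by the triple
$$\big(a(p),\ \lfloor\log_2\sigma_p\rfloor,\ \lfloor\Psi^-(p)/(\varepsilon\lambda)\rfloor\big).$$
There are at most $C$ groups. Some group $\mathcal C$ therefore has $\Phi'=\sum_{p\in\mathcal C}y_pw_p\ge\varepsilon\Phi/(2C)$, that is, $\Lambda\Phi'\ge5z/\varepsilon$. Let $a$ be its common arc, and let $\sigma$ satisfy $\sigma\le\sigma_p<2\sigma$ for all $p\in\mathcal C$. Let $J$ be the smallest interval containing all windows $I(p,a)$ with $p\in\mathcal C$.

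On arc $a$, the group incurs cost at no more than $|J|+\tau_a$ integer times. Summing this cost over time gives
$$z(|J|+\tau_a)\ \ge\ \sum_{p\in\mathcal C}y_p\,c_a\tau_a\sigma_p.$$
Since $a$ is heavy on every $p\in\mathcal C$, the right-hand side is at least $\max\{\tau_a,\sigma\}\Lambda\Phi'\ge(5z/\varepsilon)\max\{\tau_a,\sigma\}$. It is also at least $c_a\tau_a\Phi'$. These two bounds yield, in turn,
$$|J|\ge\frac4\varepsilon\max\{\tau_a,\sigma\}\qquad\text{and}\qquad c_a\tau_a\le\frac{2z|J|}{\Phi'}\le\Lambda|J|.\tag{6}$$

Choose $p_1,p_2\in\mathcal C$ with $\min I(p_1,a)=\min J$ and $\max I(p_2,a)=\max J$. Follow $p_1$ up to the tail of $a$, and $p_2$ from there on. This walk has slack $|J|\ge\max\{\sigma_{p_1},\sigma_{p_2}\}$. Arcs taken from $p_1$ keep the left ends of their windows, and arcs taken from $p_2$ keep the right ends. Every window therefore contains the original one.

Shorten the walk to a path $p$. By Observation 2.3, we have $\sigma_p\ge|J|$ and
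$$\Psi(p)\le\Psi^-(p_1)+\Psi(p_2)-\Psi^-(p_2)\le(1+\varepsilon)\lambda.$$
Both $p_1$ and $p_2$ have positive profit, so (6) gives $\pi(p)\le\pi(p_1)+\pi(p_2)<4\sigma\le\varepsilon\sigma_p$. Hence $w_p\ge(1-\varepsilon)\sigma_p$, and the first two conditions in (5) follow.

Finally, let $b$ be an arc of $p$, taken from $p_i$. If $b$ is heavy on $p_i$, then $c_b\tau_b\le c_a\tau_a\le\Lambda\sigma_p$ by (6). Otherwise,
$$c_b\min\{\tau_b,\sigma_p\}\le\frac{\sigma_p}{\sigma_{p_i}}\,c_b\min\{\tau_b,\sigma_{p_i}\}\le\frac{\sigma_p}{\sigma_{p_i}}\,\Lambda w_{p_i}\le\Lambda\sigma_p.$$
Thus $S(p)\le n\Lambda\sigma_p\le2n\Lambda w_p$. □

We find an almost equally good path by rounding and dynamic programming, as for restricted shortest paths [11]. The profit may be tiny compared with the slack, so it must not suffer any rounding error. We therefore move the rounding error of the prices into the transit times.

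**Lemma 5.3.** *There is a polynomial algorithm that, given $\omega$, $\pi$ and a rational $\mu>0$, has the following guarantee. If some $p\in\mathcal P$ satisfies $w_p>0$ and $\sigma_p\Psi(p)+\delta S(p)\le\mu w_p$, it returns a path $q\in\mathcal P$ with $w_q>0$ and $\kappa(q)\le(1+\varepsilon)^6\mu w_q$.*

*Proof.* We guess numbers $\sigma=(1+\varepsilon)^i$ and $B=\mu2^{-j}$, with $i,j\in\mathbb N_0$, such that
$$\sigma\le\sigma_p\le(1+\varepsilon)\sigma,\qquad B\le\mu w_p/\sigma_p\le2B.$$
If $Q$ is a common denominator of the prices, then $1/(QT)\le w_p/\sigma_p\le1$. There are thus polynomially many guesses, and we try them all.

Let $\tilde\pi_a$ be $\pi_a$ rounded down to a multiple of $\varepsilon\sigma/n$, and put $\tilde\tau_a=\tau_a+\pi_a-\tilde\pi_a$. A *schedule* consists of a walk $a_1,\dots,a_k$ from $s$ with $k\le n$, together with

- rational *entry times* with $\beta_1\ge0$ and $\beta_{i+1}\ge\beta_i+\tilde\tau_{a_i}$;
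- integer *anchors* $\alpha_i$ in the domain of $\Omega_{a_i}$ with $\beta_i-\varepsilon\sigma\le\alpha_i\le\beta_i+(1+\varepsilon)\sigma-1$;
- *charges* $b_i$, which are multiples of $\varepsilon B/n$ with $b_i\ge\Omega_{a_i}(\alpha_i)+\delta c_{a_i}\min\{\tau_{a_i}/\sigma,1\}$.

Its *arrival time* is $\beta_k+\tilde\tau_{a_k}$, or $0$ if $k=0$. Its *state* consists of its last node, $k$, $\sum_i\tilde\pi_{a_i}$ and $\sum_ib_i$. We keep only states with $\sum_i\tilde\pi_{a_i}\le2\sigma$ and $\sum_ib_i\le3B$. Their number is $O(n^4/\varepsilon^2)$.

*The algorithm.* In order of increasing $k$, we compute a schedule of earliest arrival for each attainable state. Since schedules may wait, it suffices to extend earliest schedules.

To extend a schedule with arrival time $\beta$ by an arc $a$ with charge $b$, use (c) to find the smallest anchor $\alpha\ge\beta-\varepsilon\sigma$ that satisfies the charge condition. The earliest valid entry time is then $\max\{\beta,\ \alpha+1-(1+\varepsilon)\sigma\}$.

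Finally, we shorten every stored walk that ends in $t$ and test whether the resulting path has the required properties.

*Analysis.* The path $p$ defines a schedule without waiting, whose anchors attain the minima in $\Psi(p)$. These anchors are valid because $\sigma_p\le(1+\varepsilon)\sigma$ and because $\tilde\tau$ exceeds $\tau$ by between $0$ and $\varepsilon\sigma$ on every prefix of $p$. With the smallest admissible charges, its total charge is at most
$$\Psi(p)+(1+\varepsilon)\frac{\delta S(p)}{\sigma_p}+\varepsilon B\ \le\ (1+2\varepsilon)\frac{\mu w_p}{\sigma_p}\ \le\ 3B.\tag{7}$$
Also $\tilde\pi(p)\le\pi(p)<\sigma_p\le2\sigma$, so its state is kept.

Consider the schedule stored for this state, and let $q$ be its shortened walk. The schedule arrives no later than $\tilde\tau(p)\le\tau(p)+\varepsilon\sigma$. Therefore
$$\tau(q)+\pi(q)=\tilde\tau(q)+\tilde\pi(q)\le\tilde\tau(p)+\tilde\pi(p)=\tau(p)+\pi(p).$$
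This shows $w_q\ge w_p>0$, and in particular $q\in\mathcal P$. Since $\pi(q)\le\tilde\pi(q)+\varepsilon\sigma\le\pi(p)+\varepsilon\sigma_p$, we get
$$\frac{\sigma_q}{w_q}=1+\frac{\pi(q)}{w_q}\le1+\frac{\pi(p)+\varepsilon\sigma_p}{w_p}=(1+\varepsilon)\frac{\sigma_p}{w_p}.\tag{8}$$

The bound on the arrival time also gives $\sigma_q\ge(1-\varepsilon)\sigma$. Let $a_i$ be an arc of the stored schedule that remains in $q$. Its window in $q$ starts no later than $\beta_i$. It ends no earlier than
$$T-1-(\tau(p)+\varepsilon\sigma-\beta_i)\ge\beta_i+(1-\varepsilon)\sigma-1.$$
Hence $\alpha_i$ has distance at most $2\varepsilon\sigma$ from this window. By (b), the arc contributes at most
$$(\sigma_q+2\varepsilon\sigma)\,\Omega_{a_i}(\alpha_i)+\delta c_{a_i}\min\{\tau_{a_i},\sigma_q\}\le\frac{1+\varepsilon}{1-\varepsilon}\,\sigma_qb_i$$
to $\kappa(q)$. Summing over the arcs and applying (7) and (8) yields
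$$\kappa(q)\le(1+\varepsilon)^3(1+2\varepsilon)\,\sigma_q\,\frac{\mu w_p}{\sigma_p}\le(1+\varepsilon)^6\mu w_q.\qquad\square$$

### 5.3 From paths to flows

**Lemma 5.4.** *Given $\omega$ and a positive rational $z\ge\mathrm{OPT}$, we can compute in polynomial time a feasible flow $y$ on at most $m+1$ paths with*
$$\sum_p\kappa(p)y_p\le Z:=(1+\varepsilon)^{12}\tilde\rho z.$$

*Proof.* For $\mathcal Q\subseteq\mathcal P$, let $\mathrm{LP}(\mathcal Q)$ maximise $|y|$ over nonnegative rates on $\mathcal Q$, subject to the capacities and to $\sum_p\kappa(p)y_p\le Z$. Its dual minimises $\sum_au_a\pi_a+Z\nu$ subject to
$$\pi\ge0,\qquad\nu\ge0,\qquad\pi(p)+\nu\kappa(p)\ge\sigma_p\quad\text{for all }p\in\mathcal Q.\tag{9}$$
The primal has $m+1$ rows, so the encoding length of its optimal value has a polynomial bound independent of $\mathcal Q$. Fix $\zeta>0$ of polynomial encoding length such that no such value lies strictly between $D-\zeta$ and $D$.

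Consider system (9) for $\mathcal Q=\mathcal P$, together with
$$\sum_au_a\pi_a+Z\nu\le D-\zeta.\tag{10}$$
We claim that for every rational $(\pi,\nu)$, a violated inequality can be found in polynomial time. We may assume that the point is nonnegative and satisfies (10). Then $\Phi:=D-\sum_au_a\pi_a>Z\nu\ge0$. An optimal solution $y^*$ of MPC-TRF has peak cost at most $z$, and its feasibility gives $\sum_py^*_pw_p\ge\Phi$.

By Lemma 5.2, we may apply Lemma 5.3 with $\mu=(1+\varepsilon)^6\tilde\rho z/\Phi$. It returns a path $q$ with $w_q>0$ and $\kappa(q)\le Zw_q/\Phi$. Hence $\nu\kappa(q)<w_q$, and the inequality of $q$ in (9) is violated.

Given a separation oracle and a bound on the encoding length of the inequalities, the ellipsoid method decides in oracle-polynomial time whether a rational system is solvable [10, Theorem 6.4.1]. Here it reports that the system is unsolvable, after generating a polynomial set $\mathcal Q$ of paths.

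The same oracle answers are valid for the system restricted to $\mathcal Q$, which is therefore unsolvable as well. By duality, the optimum of $\mathrm{LP}(\mathcal Q)$ exceeds $D-\zeta$ and is thus at least $D$. A basic optimal solution is the required flow. □

*Proof of Theorem 5.1.* First compute a maximum temporally repeated flow on the arcs with $c_a\tau_a=0$. Its value is an integer [7]. If it is at least $D$, this flow is feasible and has peak cost $0$.

Otherwise, every feasible flow sends at least one unit along paths containing an arc with $c_a\tau_a\ge1$. Then $\sum_\theta c(y,\theta)\ge1$ by (1), and so
$$1/T\le\mathrm{OPT}\le\sum_ac_a\tau_au_a.$$
We try the polynomially many values $z=(1+\varepsilon)^i/T$ needed to cover this range. We discard a value if a subroutine fails, and return the best flow found. It suffices to analyse a value with $\mathrm{OPT}\le z\le(1+\varepsilon)\mathrm{OPT}$.

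Put $U=\lceil1/(\varepsilon\delta)\rceil$ and $R=U\lceil\log_2T\rceil/\varepsilon$. Start with the weights $\phi_1\equiv1$ on $[T-1]$. For $j=1,\dots,R$, perform the following steps.

1. Normalise $\phi_j$ to a distribution $\omega_j$, and obtain a flow $y^j$ from Lemma 5.4.
2. Set $h_j(\theta)=\lceil c(y^j,\theta)/(\varepsilon Z)\rceil$.
3. Set $\phi_{j+1}(\theta)=\phi_j(\theta)\,(1+\varepsilon h_j(\theta)/U)$.

The output is the average $\bar y$ of $y^1,\dots,y^R$, which is feasible.

The bound in Lemma 5.4 implies both $c(y^j,\theta)\le\sum_py^j_pS(p)\le Z/\delta$ and $\sum_\theta\omega_j(\theta)c(y^j,\theta)\le Z$. Therefore
$$0\le h_j\le U,\qquad\sum_\theta\omega_j(\theta)h_j(\theta)\le1+1/\varepsilon.$$
In each round, the total weight thus grows by a factor of at most $\exp((1+\varepsilon)/U)$. On the other hand, $1+\varepsilon x\ge(1+\varepsilon)^x$ for $0\le x\le1$. Comparing $\phi_{R+1}(\theta)$ with the total weight gives
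$$\frac{\ln(1+\varepsilon)}{U}\sum_{j=1}^Rh_j(\theta)\le\ln T+\frac{(1+\varepsilon)R}{U}\le\frac{(1+2\varepsilon)R}{U}.$$
With $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, we conclude for every $\theta$ that
$$c(\bar y,\theta)\le\frac{\varepsilon Z}{R}\sum_{j=1}^Rh_j(\theta)\le(1+\varepsilon)^3Z\le(1+\varepsilon)^{17}\rho(T)\cdot\mathrm{OPT}.$$

It remains to bound the running time. By (1), each function $c(p,\cdot)$ is piecewise linear with $O(n)$ pieces, so peak costs can be evaluated in polynomial time. As $y^j$ uses at most $m+1$ paths, $h_j$ is a step function with $O(mnU)$ steps and values in $[0..U]$. Every $\phi_j$ is a product of at most $R$ functions $1+\varepsilon h_i/U$. All distributions $\omega_j$ therefore have descriptions of size polynomial in the input size and $1/\varepsilon$, and each round takes polynomial time. □

## 6 Conclusion

Deciding MPC-TRF is EXPTIME-complete, even on series-parallel networks. On general digraphs, the approximation threshold is exactly $\rho(T)$ for every fixed $T\ge3$, unless $\mathrm P=\mathcal{NP}$. Up to a factor $1+\varepsilon$, the same guarantee is achievable in polynomial time for horizons encoded in binary.

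The two lower bounds have different causes: the first needs a long horizon, and the second needs cycles. Without both, the problem is solvable in polynomial time by Theorem 4.1. It remains open whether acyclic networks with arbitrary horizons admit a constant-factor approximation.

## References

[1] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz, and S. Wrede. 2025. Minimum-Peak-Cost Flows Over Time. *Networks* 86, 4, 389–401. arXiv:2507.09688.

[2] M. Anapolska, C. Büsing, and M. Schieren. 2026. Optimising Peak Cost Over Fractional Temporally Repeated Flows. In *INOC 2026*. doi:10.48786/inoc.2026.05.

[3] S. Arora, E. Hazan, and S. Kale. 2012. The Multiplicative Weights Update Method: a Meta-Algorithm and Applications. *Theory of Computing* 8, 121–164.

[4] R. Carr and S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* 20, 3, 343–352.

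[5] S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang. 2026. Generalized Flows over Time: Complexity, Structure and Algorithm. arXiv:2611.02481.

[6] L. Fleischer and M. Skutella. 2007. Quickest Flows Over Time. *SIAM J. Comput.* 36, 6, 1600–1630.

[7] L. R. Ford and D. R. Fulkerson. 1958. Constructing Maximal Dynamic Flows from Static Flows. *Operations Research* 6, 3, 419–433.

[8] S. Fortune, J. Hopcroft, and J. Wyllie. 1980. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 2, 111–121.

[9] C. Gottschalk, A. M. C. A. Koster, F. Liers, B. Peis, D. Schmand, and A. Wierz. 2016. Robust Flows over Time: Models and Complexity Results. arXiv:1608.06520.

[10] M. Grötschel, L. Lovász, and A. Schrijver. 1993. *Geometric Algorithms and Combinatorial Optimization* (2nd ed.). Springer.

[11] R. Hassin. 1992. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17, 1, 36–42.

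[12] N. Kamiyama. 2026. Hardness of the Bounded-Cost Dynamic Flow Problem in a Fixed Graph. arXiv:2612.05707.

[13] N. Karmarkar and R. M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS 1982*, 312–320.

[14] B. Klinz and G. J. Woeginger. 2004. Minimum-cost dynamic flows: The series-parallel case. *Networks* 43, 3, 153–162.

[15] M. V. Marathe, H. B. Hunt III, D. J. Rosenkrantz, and R. E. Stearns. 1998. Theory of periodically specified problems: Complexity and approximability. In *IEEE Conference on Computational Complexity*.

[16] J. B. Orlin. 1985. *The Complexity of Dynamic/Periodic Languages and Optimization Problems*. Sloan Working Paper 1679-85, MIT.

[17] S. A. Plotkin, D. B. Shmoys, and É. Tardos. 1995. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20, 2, 257–301.
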